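\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,booktabs,geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\eps}{\varepsilon}
\newcommand{\vol}{\operatorname{vol}}
\newcommand{\eproof}{\hfill\rule{0.5em}{1em}\medskip}

\title{How Often Does Working Harder Hurt?\\ Counting the Bad Epochs of Decoupled Asynchronous Proximal SGD}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In decoupled asynchronous proximal stochastic gradient descent (DAP-SGD), workers evaluate the proximal operator and the master adds their increments. The known error bounds are proportional to the maximum delay $\tau$, and for any single step-size a planar problem attains this dependence. We ask at how many step-sizes \emph{one} problem can do so. Call a doubling epoch of a run bad if its error exceeds the serial benchmark by an $\eps$ fraction of the worst-case delay term. We prove that the largest possible number of bad epochs in dimension $m$ is $\eps^{-\Theta(m^2)}$, and that the same holds for octaves of constant step-sizes. The upper bound covers every convex Lipschitz regularizer and does not depend on the delay or the length of the run. As a consequence, the worst-case cumulative cost of delay over $T$ iterations is $\tau(\log T)^{1-\Theta(1/m^2)}$ rather than $\tau\log T$. The lower bounds hold for $m\ge8$ and $\tau\ge9$.
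\end{abstract}

\section{Introduction}

We consider regularized empirical risk minimization,
\begin{equation}\label{eqn:obj}
\min_{x\in\R^m}P(x)=f(x)+h(x),\qquad f(x)=\frac1n\sum_{i=1}^nf_i(x),
\end{equation}
where $f$ is smooth and strongly convex, and $h$ is convex and Lipschitz. The minimizer is denoted by $x^*$.

An asynchronous method for \eqref{eqn:obj} gains from additional workers only if the resulting delays leave its error per iteration nearly unchanged. Delays are asymptotically negligible for smooth problems~\cite{agarwal,duchi}, and for composite problems when the master performs the proximal step~\cite{feyz}. For non-smooth updates computed at stale points, the guarantees deteriorate with the delay or the number of workers~\cite{langford,mishchenko,gao}. In the strongly convex case, the standard cumulative bound has order $\tau\log T$~\cite{langford}.

Li, Xu, Zhong and Ling~\cite{li} introduced DAP-SGD, which moves the proximal step to the workers. They proved an $O(\log T/T)$ rate for diminishing step-sizes and an ergodic $O(1/\sqrt T)$ rate for constant ones. Both bounds carry a factor $\tau$, although their experiments show almost no loss per iteration. Later analyses of decoupled updates use variance reduction, together with an additional hypothesis on the iterates~\cite{huo} or with sparse data~\cite{pedregosa}.

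For serial non-smooth methods, sharp asymptotics are known when the minimizer lies on an active manifold~\cite{davis}. Without such structure, a finite dimension is known to remove the extra logarithm from the last-iterate objective gap of the subgradient method~\cite{beretta}; see also~\cite{harvey,liulu}. That result recovers the classical rate. We are not aware of a published result that improves on the classical cumulative squared distance uniformly over all problems of a given dimension.

The factor $\tau$ cannot be removed from a worst-case bound, as Section 2 shows. The example there, however, is tuned to one step-size, while a run with diminishing step-sizes visits all scales of the same problem. We therefore ask: \emph{at how many scales can one problem make the delay matter?} Our contributions are the following.
\begin{itemize}
\item A problem in $\R^m$ has at most $\eps^{-O(m^2)}$ scales at which the delay costs an $\eps$ fraction of its worst case. This holds for both step-size rules of~\cite{li}, without any structural assumption on $h$. It reduces the cumulative cost of delay to $O(\tau(\log T)^{1-c/m^2})$.
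\item The quadratic exponent is necessary. We construct a noise-free problem on which DAP-SGD runs through a counter with $\Omega(m)$ digits, each taking $\eps^{-\Omega(m)}$ values, and has a bad epoch for every value of the counter.
\end{itemize}

\section{Decoupled Asynchronous Proximal Stochastic Gradient Descent (DAP-SGD)}

Update $t$ is computed from the iterate $x_{d(t)}$, where $\max(0,t-\tau)\le d(t)\le t$. The schedule $d$ is arbitrary but fixed in advance, and the sample indices $i_t$ are independent and uniform. With $\mathrm{Prox}_{\eta,h}(x)=\arg\min_y\{h(y)+\|y-x\|^2/(2\eta)\}$, the recursion of~\cite{li} is
\begin{equation}\label{eqn:dap}
y_t=\mathrm{Prox}_{\eta_{d(t)},h}\big(x_{d(t)}-\eta_{d(t)}\nabla f_{i_t}(x_{d(t)})\big),\qquad x_{t+1}=x_t+y_t-x_{d(t)}.
\end{equation}
The optimality condition for $y_t$ gives
\begin{equation}\label{eqn:sub}
x_{t+1}=x_t-\eta_{d(t)}\big(\nabla f_{i_t}(x_{d(t)})+g_t\big),\qquad g_t\in\partial h(y_t).
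\end{equation}
Throughout, we write $\omega=\tau+1$.

\subsection*{Overshooting Proximal Steps}

A \emph{block} of length $\nu\le\omega$ consists of $\nu$ consecutive updates that all read the iterate $x$ present at its start. For $f=\frac12\|\cdot\|^2$ with exact gradients, a block with step-size $\eta$ maps $x$ to
\begin{equation}\label{eqn:block}
x^+=(1-\nu\eta)x-\nu\eta g,\quad\text{where $g$ is the unique solution of}\quad g\in\partial h\big((1-\eta)x-\eta g\big).
\end{equation}

Let $\tau\ge2$ and $\omega\eta\le1$, and take $h(a,b)=\max(0,|a|-\varrho b)$ with $\varrho^2=(\tau-1)\eta/2$. The minimizer is the origin. By \eqref{eqn:block}, blocks of length $\omega$ alternate forever between the points $(\pm\omega\eta/(2-\omega\eta),\varrho)$, with $g=(\pm1,-\varrho)$. The overshoot in $a$ thus sustains a squared error of order $\tau\eta$ in $b$. The slope $\varrho$ was chosen for this particular $\eta$.

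\section{Convergence Analysis}

We work under the hypotheses of~\cite{li}. All proofs are in the appendix.

\begin{assumption}\textbf{Smooth and strongly convex loss}: $f$ is $\mu$-strongly convex and $\nabla f$ is $L$-Lipschitz.\end{assumption}
\begin{assumption}\textbf{Bounded variance}: $\E\|\nabla f_i(x)-\nabla f(x)\|^2\le C_f$ for all $x$.\end{assumption}
\begin{assumption}\textbf{Lipschitz regularizer}: $h:\R^m\to\R$ is convex, and every subgradient $g$ of $h$ satisfies $\|g\|^2\le C_h$.\end{assumption}

Let $G^2=C_f+C_h>0$. The letters $c,C,C_0,C_1$ denote positive absolute constants, and $c,C$ may change from line to line. Step-sizes are at most $\bar\eta=\mu/(C_0\omega L^2)$, with $C_0$ sufficiently large.

Our benchmark is serial SGD on $\frac\mu2\|x\|^2$ with additive noise of variance $C_f$. To leading order, its mean squared error is $C_f/(\mu^2(t+u))$ for $\eta_t=1/(\mu(t+u))$, and $\eta C_f/(2\mu)$ for a constant step-size $\eta$. The standard analysis of DAP-SGD gives such bounds with $C\omega G^2$ in place of $C_f$; see \eqref{eqn:apriori}.

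\begin{definition}
For a run with $\eta_t=1/(\mu(t+u))$, epoch $k\ge0$ consists of the $t$ with $2^ku\le t+u<2^{k+1}u$. It is \textbf{$\eps$-bad} if it contains a $t$ with
\[\E\|x_t-x^*\|^2>\frac{C_f+\eps\omega G^2}{\mu^2(t+u)}.\]
The octave $(2^{-k-1}\bar\eta,2^{-k}\bar\eta]$ is \textbf{$\eps$-bad} if it contains a constant step-size $\eta$ for which some initial point and some schedule give
\[\limsup_{t\to\infty}\E\|x_t-x^*\|^2>\frac{\eta(C_f+\eps\omega G^2)}{2\mu}.\]
\end{definition}

Theorems~\ref{thm:dim} and~\ref{thm:const} bound the number of bad scales for diminishing and constant step-sizes. Theorem~\ref{thm:low} shows that the exponent has the right order in both.

\begin{theorem}\label{thm:dim}
Under Assumptions 1--3, let $\eta_t=1/(\mu(t+u))\le\bar\eta$, and put $D=1+u\mu^2\|x_0-x^*\|^2/(\omega G^2)$. For every schedule and every $0<\eps\le1/2$, the run has at most
\[\eps^{-Cm^2}+C\log D\]
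$\eps$-bad epochs. Moreover, for all $T\ge2$,
\begin{equation}\label{eqn:cum}
\sum_{t=1}^T\E\|x_t-x^*\|^2\le\frac{C_f}{\mu^2}\log T+\frac{C\omega G^2}{\mu^2}(\log T)^{1-c/m^2}+Cu\|x_0-x^*\|^2.
\end{equation}
\end{theorem}

\begin{theorem}\label{thm:const}
Under Assumptions 1--3, for every $0<\eps\le1/2$, at most $\eps^{-Cm^2}$ octaves are $\eps$-bad.
\end{theorem}

\begin{theorem}\label{thm:low}
Let $m\ge8$, $\tau\ge9$ and $r=\lfloor(m-3)/5\rfloor$. Take $f=\frac12\|\cdot\|^2$, $C_f=0$ and $C_h=2$. There is $c_m>0$ such that the following holds for $0<\eps\le c_m$ and $u\ge(\tau/\eps)^7$.
\begin{enumerate}
\item[(a)] For some $h$, some schedule and some $x_0$ with $D\le2$, the run with $\eta_t=1/(t+u)$ has at least $c_m(\eps\log\frac1\eps)^{-r^2}$ $\eps$-bad epochs.
\item[(b)] Some $h$ has at least as many $\eps$-bad octaves, each witnessed by a step-size $\eta\le1/u$. The running average of the iterates also exceeds the threshold.
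\end{enumerate}
Furthermore, for every $T\ge T(m,\tau)$, one of the runs in (a) satisfies
\begin{equation}\label{eqn:cumlow}
\sum_{t=1}^T\|x_t-x^*\|^2\ge c_m\,\omega\,\frac{(\log T)^{1-1/r^2}}{\log\log T}.
\end{equation}
\end{theorem}

Since $u$ is arbitrary in (b), bad step-sizes can be arbitrarily small. Their number is bounded uniformly over all problems, but their location is not.

The proofs of Theorems~\ref{thm:dim} and~\ref{thm:const} also apply verbatim to the delayed stochastic subgradient method, which is \eqref{eqn:sub} with $y_t=x_{d(t)}$. Even without delay or noise, \eqref{eqn:cum} improves the classical $O(\log T)$ bound on $\sum_t\|x_t-x^*\|^2$ for that method~\cite{nemirovski}.

\textbf{Idea of the upper bound}. The sublevel sets of $P$, rescaled by their levels, form an increasing sequence of convex bodies. Among any $\eps^{-Cm^2}$ of them we find two, and an orthogonal splitting of $\R^m$, such that the bodies barely change along one factor and expand greatly along the other. This gives a Lyapunov function that is almost insensitive to overshoot. The splitting is a finite-scale analogue of the $\mathcal{VU}$-decomposition~\cite{los}.

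\textbf{Idea of the lower bound}. One overshoot direction can be reused at many scales, provided it is combined with different directions each time. We enumerate $r$-tuples of directions lexicographically, a device familiar from the Klee--Minty cube~\cite{klee}. As in~\cite{harvey}, the trajectory is enforced by a maximum of simple convex pieces.

\section{Conclusion}

One problem in $\R^m$ can make the delay of DAP-SGD matter at $\eps^{-\Theta(m^2)}$ scales and no more. The constant in this exponent remains open, as do the sharp bounds for $m<8$ or $\tau<9$. Our lower bounds use a designed regularizer and schedule, so the penalties tested in~\cite{li} may have far fewer bad scales.

\clearpage
\section*{Appendix}

We use two classical facts about a convex body $K\subset\R^m$.
\begin{itemize}
\item John~\cite{john}: there are a point $p$ and a centered ellipsoid $F$ with $p+F\subset K\subset p+mF$. If $K=-K$, one can take $p=0$ and replace $m$ by $\sqrt m$.
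\item Gr\"unbaum~\cite{grunbaum}: a closed half-space containing the centroid of $K$ contains at least a fraction $1/e$ of its volume.
\end{itemize}

\subsection*{Upper Bounds}

\begin{lemma}\label{lem:split}
Let $0<\gamma\le1/2$, and let $E_0\subset\dots\subset E_N$ be origin-symmetric convex bodies in $\R^m$, with $N\ge(2^m/\gamma)^{Cm}$. There are an orthogonal projection $A$, a number $\Gamma\ge2m$, and indices $k_0<\dots<k_M$ with $M\ge\gamma^{-1}\log\Gamma$, such that
\begin{equation}\label{eqn:split}
AE_{k_M}\subset\Gamma E_{k_0},\qquad(I-A)E_{k_{i-1}}\subset\gamma E_{k_i}\quad(1\le i\le M).
\end{equation}
\end{lemma}

\noindent\textbf{Proof:} Put $\Gamma_0=3m^{2m}/\gamma$, $\Gamma_{j+1}=\Gamma_j^4$, $\Gamma=\Gamma_m$ and $M=\lceil\gamma^{-1}\log\Gamma\rceil$. For large $C$ we have $N\ge(mM)^{m+1}$.

At step $j$ we hold an index interval $[a,b]$ of length $(mM)^{m+1-j}$ and an orthogonal projection $A$ of rank $j$ with $AE_b\subset\Gamma_jE_a$. We start with $j=0$ and $A=0$. Divide $[a,b]$ into $mM$ equal pieces. If $j=m$, then $A=I$ and we are done. Otherwise let $U=\ker A$, and let $F_t$ be John's ellipsoid of $E_t\cap U$. For $t\in[a,b]$,
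\begin{equation}\label{eqn:sec}
(I-A)E_t\subset2\Gamma_j(E_t\cap U)\subset2\sqrt m\,\Gamma_jF_t.
\end{equation}
Let $\rho_{t,1}\le\dots\le\rho_{t,m-j}$ be the semi-axes of $F_t$, with orthonormal directions $e_{t,i}$.

Suppose first that $\rho_{t,i}\le\Gamma_j^2\rho_{s,i}$ for some piece $[s,t]$ and some $i$. Counting dimensions gives a unit vector
\[v\in\operatorname{span}(e_{t,1},\dots,e_{t,i})\cap\operatorname{span}(e_{s,i},\dots,e_{s,m-j}).\]
Then $|\ip vz|\le\rho_{t,i}$ for $z\in F_t$, and $\rho_{s,i}v\in F_s$. By \eqref{eqn:sec}, $vv^\top E_t\subset2\sqrt m\,\Gamma_j^3E_s$. Hence $(A+vv^\top)E_t\subset\Gamma_{j+1}E_s$, and we proceed to step $j+1$ with the interval $[s,t]$.

In the remaining case, every semi-axis grows by more than $\Gamma_j^2$ on every piece $[s,t]$. The change of coordinates from the basis $(\rho_{s,l}e_{s,l})_l$ to the basis $(\rho_{t,i}e_{t,i})_i$ has entries
\[T_{il}=\rho_{s,l}\ip{e_{s,l}}{e_{t,i}}/\rho_{t,i}.\]
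All of them satisfy $|T_{il}|\le\sqrt m$, because $F_s\subset\sqrt mF_t$. Those with $l\le i$ satisfy $|T_{il}|\le\Gamma_j^{-2}$. In a product of $m$ such matrices, each term of each entry has a factor with $l\le i$, since $m+1$ indices cannot be strictly monotone. The product therefore has norm at most $m^{(3m-1)/2}\Gamma_j^{-2}$. If the endpoint $t$ lies $m$ pieces after the endpoint $s$, then \eqref{eqn:sec} gives
\[(I-A)E_s\subset2m^{3m/2}\Gamma_j^{-1}E_t\subset\gamma E_t.\]
Taking every $m$-th endpoint proves \eqref{eqn:split}.\eproof

Now let $H:\R^m\to\R$ be convex, with $H(0)=0$ and $H(x)\ge a\|x\|^2$ for some $a>0$. Suppose that its subgradients have norm at most $1$ on $\{H\le r_0\}$. Integrating along a segment gives
\begin{equation}\label{eqn:lip}
H(x+e)\le H(x)+\|e\|\quad\text{whenever the right side is at most }r_0.
\end{equation}
Fix $0<\beta\le1/4$. Call a radius $\ell>0$ \emph{regular} if there is a map $\pi(x)=\lambda\operatorname{proj}_Q(x)+q$, where $\lambda\in[0,1]$, $q\in\R^m$ and $Q\ni0$ is compact and convex, such that
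\begin{equation}\label{eqn:reg}
a\|\pi(x)\|^2\le\beta\ell,\qquad H\big(y-x+\pi(x)\big)\le H(y)+8\beta\ell\qquad\text{for all $x,y$ with }\|y-x\|\le\ell.
\end{equation}

\begin{lemma}\label{lem:reg}
A geometric sequence with ratio $1/2$ in $(0,\beta r_0/3]$ contains at most $\beta^{-Cm^2}$ radii that are not regular.
\end{lemma}

\noindent\textbf{Proof:} Put $R=3/\beta$, $\delta=\beta^2$ and $\gamma=\delta^{m+1}/(10m)$. If the claim fails, we can select non-regular radii $\ell_0,\dots,\ell_N$ with $\ell_{k+1}\le\delta^2\ell_k$ and $N$ as large as Lemma~\ref{lem:split} requires. The functions $H_k(z)=H(\ell_kz)/\ell_k$ decrease with $k$ and satisfy \eqref{eqn:lip} up to level $R$. The bodies $K_k=\{H_k\le R\}$ therefore increase. Each contains the unit ball and lies in the ball of radius $\sqrt{R/(a\ell_k)}$.

Apply Lemma~\ref{lem:split} to $E_k=K_k-K_k$. John's theorem provides points $p_k$ with
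\begin{equation}\label{eqn:center}
p_k+E_k/(2m)\subset K_k.
\end{equation}

\emph{Choice of two scales.} Consider the increasing bodies
\[W_k=\{(Az,s):H_k(z)\le s\le R\}\subset\operatorname{ran}A\times\R.\]
Each contains a cone of height $R$ over $AK_k$ and lies in the corresponding cylinder. By \eqref{eqn:split} and \eqref{eqn:center}, $AK_{k_M}$ lies in a translate of $2m\Gamma AK_{k_0}$. Hence
\[\vol W_{k_M}/\vol W_{k_0}\le(m+1)(2m\Gamma)^m\le\Gamma^{3m}.\]
Since $M\ge\gamma^{-1}\log\Gamma$, two consecutive selected indices $k<k'$ satisfy
\[\vol(W_{k'}\setminus W_k)\le3m\gamma\vol W_{k'}=0.3\,\delta^{m+1}\vol W_{k'}.\]
Let $(\bar v,\bar s)$ be the centroid of $W_{k'}$. For $w\in W_{k'}$, the point $(1-\delta)w+\delta(\bar v,\bar s)$ is the centroid of $(1-\delta)w+\delta W_{k'}\subset W_{k'}$. If it were outside $W_k$, a separating half-space and Gr\"unbaum's theorem would contradict the last display. Thus
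\begin{equation}\label{eqn:shrink}
(1-\delta)W_{k'}+\delta(\bar v,\bar s)\subset W_k.
\end{equation}

\emph{The map.} Measure lengths in units of $\ell_{k'}$. Put $Q=AK_{k'}$, $p=p_{k'}$ and
\[\pi(x)=(1-\delta)^2(1-\beta)\operatorname{proj}_Q(x)+\delta(1-\delta)\bar v+\delta p.\]
Let $y=x+e$ with $\|e\|\le1$, and let $v=(1-\beta)\operatorname{proj}_Q(x)+(1-\delta)^{-2}Ae$. We claim that $(v,s)\in W_{k'}$ for some $s\le H_{k'}(y)+2\beta$. Write $\operatorname{proj}_Q(x)=Az$ with $z\in K_{k'}$. Then $v=A\tilde z$ for $\tilde z=(1-\beta)z+(1-\delta)^{-2}e$, and
\[H_{k'}(\tilde z)\le(1-\beta)R+2=R-1.\]
This proves the claim if $H_{k'}(y)\ge R-1$. Otherwise $x\in K_{k'}$, so we may take $z=x$. Then $\|\tilde z-(1-\beta)y\|\le2\beta$, and the claim follows from \eqref{eqn:lip}.

By \eqref{eqn:shrink}, there is $z'\in K_k$ with $Az'=(1-\delta)v+\delta\bar v$ and $H_k(z')\le s+\delta R$. Substitution gives
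\[e+\pi(x)=(1-\delta)z'+\delta\Big[p+\delta^{-1}(I-A)\big(e-(1-\delta)z'\big)\Big].\]
We have $e-(1-\delta)z'\in E_k$ and $\gamma/\delta\le1/(2m)$. By \eqref{eqn:split} and \eqref{eqn:center}, the bracket lies in $K_{k'}$. Convexity and $H_{k'}\le H_k$ yield
\[H_{k'}(e+\pi(x))\le s+2\delta R\le H_{k'}(y)+8\beta.\]
For $e=0$, the same identity reads $\pi(x)=(1-\delta)Az'+\delta p$, so $\|\pi(x)\|\le2\delta\sqrt{R/(a\ell_{k'})}$. In the original units, $a\|\pi\|^2\le12\beta^3\ell_{k'}\le\beta\ell_{k'}$. Thus $\ell_{k'}$ is regular, a contradiction.\eproof

\noindent\textbf{Normalization and the standard bound.} Translate and rescale so that $x^*=0$ and $\mu=G=1$. Moving the linear function $\ip{\nabla f(0)}{\cdot}$ from each $f_i$ to $h$ does not change the recursion. We may therefore assume that $f$ and $h$ both attain their minimum value $0$ at the origin, and that $\|g_t\|\le2$. Put
\[b_t=\E\|x_t\|^2,\qquad B_t=\max_{\max(0,t-2\tau)\le i\le t}b_i,\qquad\Delta_t=\sum_{i=d(t)}^t\|x_{i+1}-x_i\|.\]
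The points $x_{d(t)},x_t,x_{t+1},y_t$ are within distance $\Delta_t$ of one another. For either step-size rule, \eqref{eqn:sub} gives
\begin{equation}\label{eqn:move}
\E\Delta_t^2\le C\omega^2\eta_t^2(1+L^2B_t).
\end{equation}

Let $\Phi$ be convex with a $1$-Lipschitz gradient, and put $\phi_t=2\E\Phi(x_t)$. Apply smoothness to the gradient part of \eqref{eqn:sub} and convexity at $x_{t+1}$ to the subgradient part. Since $i_t$ is independent of $x_0,\dots,x_t$,
\begin{equation}\label{eqn:one}
\begin{split}
\phi_{t+1}&\le\phi_t-2\eta_{d(t)}\E\mathrm Q_t+\eta_{d(t)}^2(C_f+L^2B_t),\\
\mathrm Q_t&=\ip{\nabla\Phi(x_t)}{\nabla f(x_{d(t)})}+\ip{\nabla\Phi(x_{t+1})}{g_t}.
\end{split}
\end{equation}
For $\Phi=\frac12\|\cdot\|^2$, the inequality $\ip{y_t}{g_t}\ge0$ gives $\mathrm Q_t\ge\|x_t\|^2-\Delta_t(L\|x_t\|+2)$. Hence
\[b_{t+1}\le(1-2\eta_t)b_t+C_1\omega\eta_t^2(1+L^2B_t).\]
It follows by induction that $b_t\le\bar b_t$, where
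\begin{equation}\label{eqn:apriori}
\bar b_t=2C_1\omega\eta_t+b_0\Big(\frac u{t+u}\Big)^{3/2}\qquad\text{or}\qquad\bar b_t=2C_1\omega\eta+b_0\Big(1-\frac{3\eta}2\Big)^t
\end{equation}
for diminishing or constant step-sizes, respectively. Indeed, for large $C_0$ the induction hypothesis gives $B_t\le2\bar b_t$, and then $b_{t+1}\le(1-\frac32\eta_t)\bar b_t+C_1\omega\eta_t^2\le\bar b_{t+1}$.

Call $t$ \emph{settled} if the term containing $b_0$ in \eqref{eqn:apriori} is at most $\omega\eta_t$. This holds for $t+u\ge uD^2$ under the first rule, and for all large $t$ under the second. At settled times, $B_t\le C\omega\eta_t$ and $\E\Delta_t^2\le C\omega^2\eta_t^2$.

Fix $0<\eps\le1/2$ and define
\[f_\eps=f-\tfrac{1-\eps}2\|\cdot\|^2,\qquad H=(f_\eps+h)/3,\qquad\beta=\eps^6.\]
Since $\|\nabla f_\eps\|^2\le2Lf_\eps$, Lemma~\ref{lem:reg} applies with $a=\eps/6$ and $r_0=1/(6L)$.

\begin{lemma}\label{lem:drift}
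Let $\ell\le\eps^6/(18L^2)$ be regular for $H$. There is a function $\Phi$ such that, at every settled $t$ with $\eps^3\ell\le\omega\eta_t\le\eps\ell$,
\begin{equation}\label{eqn:drift}
|\phi_t-b_t|\le C\eps\omega\eta_t,\qquad\phi_{t+1}\le(1-2\eta_t)\phi_t+\eta_t^2(C_f+C\eps\omega).
\end{equation}
\end{lemma}

\noindent\textbf{Proof:} With $\pi$ as in \eqref{eqn:reg}, let
\[\Phi(x)=\tfrac{1-\lambda}2\|x\|^2+\tfrac\lambda2\operatorname{dist}(x,Q)^2-\ip qx.\]
This function is convex, vanishes at $0$, and has the $1$-Lipschitz gradient $x-\pi(x)$. Write $\vartheta=\omega\eta_t$ and $\rho=\sup\|\pi\|$. Then $\rho^2\le6\eps^5\ell\le6\eps^2\vartheta$ and $|2\Phi(x)-\|x\|^2|\le2\rho\|x\|$. The first claim follows.

Let $\tilde x=x_{t+1}$ if $\Delta_t\le\ell$, and $\tilde x=y_t$ otherwise. Then $\|\tilde x-y_t\|\le\ell$ and $\|\tilde x-x_{t+1}\|\le\Delta_t^2/\ell$. The subgradient inequality and \eqref{eqn:reg} give
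\[\ip{\nabla\Phi(\tilde x)}{\nabla f_\eps(y_t)+g_t}\ge3H(y_t)-3H\big(y_t-\nabla\Phi(\tilde x)\big)\ge-24\beta\ell.\]
Consequently,
\begin{align*}
\mathrm Q_t&\ge\ip{\nabla\Phi(x_t)}{\nabla f(x_{d(t)})}-\ip{\nabla\Phi(\tilde x)}{\nabla f_\eps(y_t)}-24\beta\ell-2\Delta_t^2/\ell\\
&\ge(1-\eps)\|x_t\|^2-\rho\|x_t\|-CL\Delta_t(\|x_t\|+\rho+\Delta_t)-24\beta\ell-2\Delta_t^2/\ell.
\end{align*}
In the second line we replaced $x_{d(t)},\tilde x,y_t$ by $x_t$ and used $\nabla f(x)-\nabla f_\eps(x)=(1-\eps)x$. Our hypotheses imply $L\sqrt\vartheta\le\eps$, $\beta\ell\le\eps\vartheta$ and $\vartheta^2/\ell\le\eps\vartheta$. Hence $\E\mathrm Q_t\ge\phi_t-C\eps\vartheta$. Insert this in \eqref{eqn:one}, using $L^2B_t\le C\eps$, $|\phi_t|\le C\vartheta$ and $\eta_t\le\eta_{d(t)}\le(1+C\eps)\eta_t$.\eproof

In both upper bounds it suffices to count $C\eps$-bad scales, since replacing $\eps$ by $\eps/C$ only changes the absolute constants.

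\medskip\noindent\textbf{Proof of Theorem 1:} Write $s=t+u$, and associate with epoch $k$ the radius $\ell=\omega/(\eps^22^ku)$. After discarding the first $C\log(D/\eps)$ epochs, we have $\ell\le\eps^6/(18L^2)$ and $\eps2^k\ge D^2$. By Lemma~\ref{lem:reg}, discarding $\eps^{-Cm^2}$ more leaves only regular radii.

For a remaining epoch, \eqref{eqn:drift} holds whenever $\eps2^ku\le s\le2^ku/\eps$. It gives
\[s(s-1)\phi_{t+1}\le(s-1)(s-2)\phi_t+C_f+C\eps\omega.\]
At the first time in this range, $(s-1)(s-2)\phi_t\le C\omega\eps2^ku$. Summing up to any $t$ in the epoch yields $(s-1)(s-2)\phi_t\le(C_f+C\eps\omega)s$. Since $1/s\le\eps$, we obtain $b_t\le(C_f+C\eps\omega)/s$. This proves the count.

The times $t\le T$ meet at most $C\log T$ epochs. By \eqref{eqn:apriori}, a bad epoch contributes at most $C\omega$ to the sum, apart from terms containing $b_0$. Those terms total at most $Cub_0$, and $\omega\log D\le ub_0$. Thus
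\[\sum_{t=1}^Tb_t\le C_f\log T+C\omega\big(\eps\log T+\eps^{-Cm^2}\big)+Cub_0.\]
Take $\eps=(\log T)^{-1/(Cm^2+1)}$. If this exceeds $1/2$, then \eqref{eqn:cum} follows directly from \eqref{eqn:apriori}.\eproof

\noindent\textbf{Proof of Theorem 2:} Associate with octave $k$ the radius $\ell=\omega2^{-k}\bar\eta/\eps^2$. For all but $\eps^{-Cm^2}$ octaves, it is regular and at most $\eps^6/(18L^2)$. Regularity does not depend on the initial point or the schedule. For every $\eta$ in such an octave, \eqref{eqn:drift} holds for all large $t$. Hence $\limsup_tb_t\le\eta(C_f+C\eps\omega)/2$.\eproof

\subsection*{Lower Bounds}

It suffices to work in dimension $5r+3$, since additional coordinates can be left at zero. Write
\[z=(z^A,z^B,z^S,z^M,z^E)\in\R\times\R^{2r}\times\R^{2r+1}\times\R^r\times\R.\]
The parts $A$ and $B$ form a clock. The part $S$ displays one digit of the counter at a time, $M$ records its prefixes, and $E$ carries the error. Implicit constants below depend only on $r$, and $\delta>0$ is sufficiently small in terms of $r$.

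\medskip\noindent\textbf{Parameters.} Put
\begin{gather*}
w=\lfloor\omega/2\rfloor\ge5,\qquad J=\lceil\log(1/\delta)\rceil,\qquad\Pi=r(4J+11),\qquad\alpha=\frac1{200},\\
\alpha_0=\frac{\alpha}{(w-1)(2w-1)^{2J}}\le\delta,\qquad\gamma_q=\frac\delta{(16r)^q},\qquad\gamma=\gamma_r,\qquad\zeta^2=\frac\gamma{400\Pi}.
\end{gather*}
A packing of the sphere in $\R^{2r+1}$ gives $K\asymp\delta^{-r}$ unit vectors $\theta_0,\dots,\theta_{K-1}$ with $1-\ip{\theta_i}{\theta_j}\ge\delta/\alpha^2$ for $i\ne j$.

There are $N=K^r$ \emph{stages} $k=0,\dots,N-1$. Let $k_1,\dots,k_r$ be the base-$K$ digits of $k$, most significant first, and let $[k]_q=\lfloor k/K^{r-q}\rfloor$ be its prefix of length $q$. Let $T_k=u\Lambda^k$, where $u\ge(w/\delta)^7$ and $\Lambda\ge16$ is a large power of two depending only on $r$.

\medskip\noindent\textbf{The regularizer.} For $1\le l\le2r$ define
\[g_{k,l}=\Big(\frac{(-1)^l}2,\ \frac{e_l-e_{l+1}}3,\ g^S_{k,l},\ g^M_{k,l},\ 0\Big)+\chi_k,\]
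where $e_l$ are the coordinate vectors of $\R^{2r}$, $e_{2r+1}=e_1$, and
\[g^S_{k,2i-1}=\alpha_0\theta_{k_i},\qquad g^S_{k,2i}=\alpha\theta_{k_i},\qquad(g^M_{k,l})_q=\gamma_q2^{-[k]_q}\big(1-2r\mathbf 1_{\{l=2q\}}\big).\]
Note that $\sum_lg^M_{k,l}=0$. The small vectors $\chi_k$ will be chosen later, subject to
\begin{equation}\label{eqn:chi}
\chi_k^S=0,\qquad\|\chi_k\|\le2\Pi\zeta\sqrt{w/T_k}.
\end{equation}
With $h_0(x)=|x^A|+\|x^S\|$ and $\psi_k=w\gamma/(300T_k)$, let
\[h(x)=\max\Big\{h_0(x),\ \max_{k,l}\big(\ip{g_{k,l}}x-\psi_k\big)\Big\}.\]
This function is convex and $\sqrt2$-Lipschitz. Since $h\ge0=h(0)$, the minimizer of $P$ is $x^*=0$.

\medskip\noindent\textbf{The schedule.} At the start of a block with step-size $1/s$, put $z=sx$. By \eqref{eqn:block}, a prescribed vector $g$ is the one that DAP-SGD uses exactly when
\begin{equation}\label{eqn:check}
g\in\partial h(\hat y/s),\qquad\hat y=(1-1/s)z-g.
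\end{equation}
In an \emph{active} block we prescribe some $g_{k,l}$. In a \emph{hold} block we prescribe
\[g=(\operatorname{sign}z^A,\,0,\,(1-1/s)z^S,\,0,\,0).\]
A hold has $\hat y^S=0$, so a hold of length $\nu$ multiplies $x^S$ by exactly $1-\nu$.

The \emph{ideal} values of the parts $A,B,S$ are obtained by ignoring $\chi_k$ and letting $s\to\infty$. Thus they obey $\hat y=z-g$ and $z^+=z-\nu g$. A \emph{cycle} of stage $k$ starts from the rest state $(-w,\frac{2w}3e_1,0)$ and performs the following blocks for $i=1,\dots,r$.

\begin{center}
\begin{tabular}{lll}
\toprule
Blocks&Lengths&Ideal $(z^A,z^B,z^S)$ afterwards\\
\midrule
one hold&$w$&$(0,\ \frac{2w}3e_{2i-1},\ 0)$\\[2pt]
active, $g_{k,2i-1}$&$2w$&$(w,\ \frac{2w}3e_{2i},\ -2w\alpha_0\theta_{k_i})$\\[2pt]
$2J$ holds&$2w$ each&$(w,\ \frac{2w}3e_{2i},\ -\frac{2w\alpha}{w-1}\theta_{k_i})$\\[2pt]
one hold&$w$&$(0,\ \frac{2w}3e_{2i},\ 2w\alpha\theta_{k_i})$\\[2pt]
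active, $g_{k,2i}$&$2w$&$(-w,\ \frac{2w}3e_{2i+1},\ 0)$\\[2pt]
four holds&$1,\,2w,\,1,\,2w$&$(-w,\ \frac{2w}3e_{2i+1},\ 0)$\\
\bottomrule
\end{tabular}
\end{center}

A cycle has at most $\Pi$ blocks and $\Pi w$ updates, and its ideal values end in the rest state. So do those of a \emph{wait}, which consists of two holds of length $2w$.

\begin{lemma}\label{lem:verify}
Consider a hold with $s\ge T_k$, or an active block of stage $k$ with $T_k\le s\le3T_k$. Suppose that \eqref{eqn:chi} holds for all stages and that
\begin{enumerate}
\item[(i)] the parts $A,B,S$ of $z$ and $\hat y$ are within $\delta^2$ of their ideal values;
\item[(ii)] $\hat y^M_q=w\xi_q2^{[k]_q}$ with $0.4\le\xi_q\le1.1$ for all $q$;
\item[(iii)] $\|\hat y\|\le2\zeta\sqrt{wT_k}$.
\end{enumerate}
Then \eqref{eqn:check} holds.
\end{lemma}

\noindent\textbf{Proof:} In a hold, $\|z^S\|<1$ and $\hat y^A$ has the sign of $z^A$, so $g\in\partial h_0(\hat y/s)$. For both kinds of block, it remains to show that the intended piece is maximal. Multiply all pieces by $s$. The contribution of $g^M$, $\chi$ and $\psi$ to piece $(k',l')$ is
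\[V_{k',l'}=\ip{g^M_{k',l'}}{\hat y^M}+\ip{\chi_{k'}}{\hat y}-s\psi_{k'}.\]
By (ii), (iii) and \eqref{eqn:chi},
\begin{equation}\label{eqn:slow}
|\ip{g^M_{k',l'}}{\hat y^M}|\le\frac{w\delta}4\,2^{\max(0,k-k')},\qquad|\ip{\chi_{k'}}{\hat y}|\le\frac{w\gamma}{100}\Lambda^{(k-k')/2}.
\end{equation}
Also $s\psi_{k'}\ge w\gamma\Lambda^{k-k'}/300$. For large $\Lambda$, therefore,
\begin{equation}\label{eqn:V}
V_{k',l'}\le w\delta\quad(k'\ge k),\qquad V_{k',l'}\le-2w\delta\quad(k'<k).
\end{equation}
In an active block, $s\psi_k\le w\gamma/100$ and hence $V_{k,l}\ge-w\delta$. Below we use the ideal values of $A,B,S$. This changes each piece by $O(\delta^2)$, which is smaller than every margin obtained.

\emph{Holds.} Here $h_0(\hat y)=|\hat y^A|\ge w-2$. Each affine piece is at most $|\hat y^A|/2+2w/9+w\delta$. The margin is at least $w/36-w\delta$.

\emph{An active block against $h_0$ and labels $l'\ne l$.} Here $\hat y^A=-(-1)^l/2$ and $\hat y^B=((2w-1)e_l+e_{l+1})/3$. The parts $A,B$ contribute $(2w-2)/9-1/4$ to the intended piece, and at most $1/2$ to each of these competitors. The difference is at least $w/36$. As $\|\hat y^S\|\le w/100$, the remaining parts reduce it by at most $w/50$.

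\emph{An active block against the same label in another stage $k'$.} The parts $A,B$ contribute equally. The advantage of the intended piece in the part $S$ is at least $-2\alpha_0^2\ge-2\delta^2$ for odd $l$. For $l=2i$ it equals
\begin{equation}\label{eqn:digit}
(2w-1)\alpha^2\big(1-\ip{\theta_{k_i}}{\theta_{k'_i}}\big)\ge w\delta\,\mathbf 1_{\{k_i\ne k_i'\}}.
\end{equation}
Together with \eqref{eqn:V}, this settles $k'<k$.

For $k'>k$, let $p$ be the position of the first differing digit. By \eqref{eqn:slow}, the terms with $\chi$ and $\psi$ cost at most $0.03\,w\gamma$. If $l=2p$, then \eqref{eqn:digit} gains $w\delta$, while the part $M$ costs at most $w\delta/2$. If $l\ne2p$, the advantage in the part $M$ is
\[w\sum_{q\ge p}\xi_q\gamma_q\big(1-2^{[k]_q-[k']_q}\big)\big(1-2r\mathbf 1_{\{l=2q\}}\big)\ge w\big(0.2\,\gamma_p-2.2\,r\gamma_{p+1}\big)=\frac{w\gamma_p}{16}\ge\frac{w\gamma}{16}.\]
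Here we used that $[k']_q>[k]_q$ for $q\ge p$, and that at most one term, with $q>p$, is negative. In both cases the margin is positive.\eproof

\noindent\textbf{Proof of Theorem 3:} Take $\delta=C_r\eps\log(1/\eps)$, with $C_r$ large enough that $\zeta^2>200\eps$. Then $N\asymp(\eps\log\frac1\eps)^{-r^2}$ and $u\ge(w/\delta)^7$. Define targets for the parts $M,E$ by
\[Z_k=\Big(0,\,0,\,0,\,\big(w2^{[k]_q}\big)_{q\le r},\ \zeta\sqrt{wT_k}\Big).\]
Since $T_k\ge16^k(w/\delta)^7$, the last coordinate dominates all the others and the ideal values of $A,B,S$. In each part we study the trajectory generated by the prescribed vectors, with the signs in holds taken from the ideal values. Lemma~\ref{lem:verify} then shows, block by block, that this is the trajectory of DAP-SGD.

\emph{Part (a).} Start with $z$ equal to the rest state plus $Z_0$. Then $u\|x_0\|^2\le4\zeta^2w$, so $D\le2$. For each $k$ in turn, perform waits until $s\ge T_k$, and then $n_k=\lfloor T_k/(\Pi w)\rfloor$ cycles of stage $k$. These end before $s=3T_k$. After the last stage, wait forever. With $Z_{-1}=Z_0$, choose
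\[\chi_k=-\frac{Z_k-Z_{k-1}}{4rwn_k},\]
which satisfies \eqref{eqn:chi}.

Under the ideal rule $z^+=z-\nu g$, each cycle of stage $k$ advances the parts $M,E$ by $(Z_k-Z_{k-1})/n_k$. Within a cycle, the terms $g^M$ move each coordinate of $M$ by at most $w\delta/2$. Also $Z^M_{k-1}\ge Z_k^M/2$ coordinatewise. Thus (ii) and (iii) hold with room to spare during stage $k$ and the waits that follow it.

By \eqref{eqn:block}, the exact rule is
\[z^+=z-\nu g-\frac{\nu^2}{s^2}z-\frac{\nu^2}sg.\]
We bound the accumulated effect of the last two terms, first outside the part $S$.
\begin{itemize}
\item As long as the deviation is at most $1$, we have $\|z\|\le\sqrt{ws}$. The terms with $z$ then sum to $O(w^{5/2}u^{-1/2})$.
\item The terms with $\chi_k$ sum to $O(\Pi w^{5/2}u^{-1/2})$, by \eqref{eqn:chi}.
\item The rest of $g$ satisfies $\sum\nu^2g=0$ over each cycle and each wait, because it sums to zero over the blocks of each length. During a cycle or wait, $1/s$ varies by $O(\Pi w/s^2)$. Completed ones therefore contribute $O(\Pi w^3/u)$ in total, and an unfinished one contributes $O(\Pi w^2/u)$.
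\end{itemize}
Errors in the part $S$ do not accumulate, because a hold of length $1$ sets it exactly to zero. Between the two active blocks of a digit, it equals its ideal value times $1+O(\Pi w/u)$. After the second, it is $O(\Pi w^2/u)$ and is immediately reset.

All deviations of $z$ and $\hat y$ are thus $O(\Pi w^3u^{-1/2})$, which is at most $\delta^2$. Lemma~\ref{lem:verify} applies to every block.

For $4T_k\le s<8T_k$ the run is waiting, and $z^E$ is within $\delta^2$ of $\zeta\sqrt{wT_k}$ at block boundaries. Within a block the iterates interpolate linearly. Hence every $t$ in this epoch satisfies
\[\|x_t\|^2\ge\frac{\zeta^2wT_k}{4(t+u)^2}\ge\frac{\zeta^2\omega}{96(t+u)}>\frac{2\eps\omega}{t+u}.\]
Since $G^2=2$, this gives $N$ bad epochs.

\emph{Part (b).} For each $k$, use the constant step-size $\eta=1/T_k$, so that the exact rule is $z^+=(1-\nu\eta)z-\nu g$. Start from the rest state plus $Z_k$ and perform one cycle of stage $k$. The part $S$ returns exactly to zero. If $\chi_k=0$, the other parts return to within
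\[\Pi w\eta\max\|z\|\le2\Pi w\zeta\sqrt{w/T_k}\]
of their initial values. Introducing $\chi_k$ shifts the endpoint by $-\kappa\chi_k$, for a scalar $\kappa\ge w$. So some $\chi_k$ satisfying \eqref{eqn:chi} closes the cycle exactly.

Make this choice for every $k$, and define $h$ accordingly. The deviations within one cycle are $O(\Pi w^2u^{-1/2})$, which is at most $\delta^2$. By Lemma~\ref{lem:verify}, each cycle is a periodic orbit of DAP-SGD for this single function $h$. Along it, $x_t^E\ge\frac12\zeta\sqrt{w\eta}$. The iterates and their running averages therefore have squared norm greater than $\eps\omega\eta$. The $N$ step-sizes lie in distinct octaves.

\emph{The cumulative bound.} Each bad epoch constructed in (a) contributes at least $\eps\omega$ to the sum, and all of them end before time $u\Lambda^N$. Given a large $T$, choose $\eps\asymp(\log T)^{-1/r^2}/\log\log T$ so that $N\asymp\log T$ and $\Lambda^N\le\sqrt T$. Take $u=(\tau/\eps)^7\le\sqrt T$. The sum is at least $N\eps\omega$, which proves \eqref{eqn:cumlow}.\eproof

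\end{document}
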